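\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Sensitivity Approximation along Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samplers that use the Fisher information of an ordinary differential equation (ODE) model, such as simplified manifold MALA (\textsc{smmala}), compute a new sensitivity matrix at every iteration. With $n$ parameters, the forward method needs $n$ linearised solves for this. We show how the reversibility of the sampler can be used to amortise this cost. We assume exact arithmetic, a metric $I\preceq G\preceq\kappa I$ accessed through matrix-vector products (one tangent and one adjoint solve each), a scaled drift bounded by $\kappa$, and an initial law with finite relative entropy $\cH_0$ with respect to the target.

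We prove that $N$ iterations of \textsc{smmala} with Barker's acceptance rule can be simulated, to total variation $\delta$, with $\tilde\cO(N(1+\Delta)+n(1+\cH_0))$ products in expectation and $\cO(n^2)$ arithmetic operations per product. Here $\tilde\cO$ hides a power of $\log(n\kappa N/\delta)$, and $\Delta$ is the average squared relative change of the metric in one proposal. The bound holds without $\Delta$ for a damped acceptance rule, which preserves the target and loses only a constant factor on moves that change the metric by a bounded amount. No smoothness, low rank or mixing is assumed.

The proof rests on a dimension-free inequality for positive definite matrices along reversible chains. It also yields methods for maintaining the entire metric and sensitivity matrix. For maintaining the metric, we show that linear dependence on the squared change is necessary, and that without reversibility order $\sqrt n$ products per iteration can be needed even when the change is bounded.
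\end{abstract}

\noindent\textbf{Keywords:} Sensitivity analysis, Fisher information, Markov chain Monte Carlo, Markov type, computational cost

\noindent\textbf{MSC Classification:} 65C05, 65L09, 65F08, 65Y20

\section{Introduction}

Fitting a mechanistic model to data requires information on how its predictions depend on its parameters, and usually this information is needed at a great many parameter values. In this paper we study its cost when those values are the iterates of a Markov chain Monte Carlo (MCMC) method. The models we have in mind are initial value problems
\begin{equation}\label{eq:ode}
\dot x(t)=f(t,x,p),\qquad x(t_0)=x_0,
\end{equation}
with state $x(t)\in\R^{n_x}$ and parameter $p\in\R^n$. The derivatives $\partial x_i(t)/\partial p_j$ are the \textit{sensitivities}. They determine the Fisher information, which the simplified manifold Metropolis-adjusted Langevin algorithm (\textsc{smmala}) of Girolami and Calderhead \cite{GC} uses as a metric to shape its proposals.

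The \textit{forward} method obtains the sensitivities from one linearised solve per parameter. The \textit{adjoint} method needs one solve per scalar output. Thus a gradient is cheap, whereas the Fisher information is expensive when both parameters and observations are numerous. Eriksson, Kramer, Milinanni and Nyquist \cite{EKMN} identify this as the obstacle to using \textsc{smmala} in systems biology. They propose cheaper approximations of the sensitivity matrix, based on the Peano-Baker series and the matrix exponential. These still propagate $n$ columns at every MCMC iteration, after which an $n\times n$ matrix must be factorised.

We consider instead the cost of the whole run. We keep a single approximation of the metric and correct it by a rank-one update whenever it is found to be wrong in some direction. For a metric with spectrum in $[1,\kappa]$, and in exact arithmetic, we prove the following. Each upper bound is in expectation and excludes a one-off cost that depends on the dimension and on the relative entropy of the initial law.
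\begin{itemize}
\item[(i)] Along any reversible chain, the metric can be maintained to fixed relative accuracy in all directions. Up to logarithms, the number of solves per iteration is one plus the mean squared relative change of the metric in a step (Theorem~\ref{thm:track}). There is a corresponding result for the full sensitivity matrix (Corollary~\ref{cor:S}).
\item[(ii)] With a bounded drift, \textsc{smmala} with Barker's acceptance rule can be simulated at the same cost, the change now being measured over proposals. This includes the determinant ratio in the acceptance probability. A damped version costs polylogarithmically many solves per iteration however the metric varies (Theorem~\ref{thm:main}).
\item[(iii)] In (i), the linear dependence on the squared change cannot be improved, and reversibility cannot be replaced by stationarity (Proposition~\ref{prop:lower}).
\end{itemize}

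The reason for the saving is that reversible chains move diffusively. If a positive definite matrix makes $k$ relative changes of unit Frobenius norm, it can end up differing by a constant factor from its initial value in order $\min\{k^2,n\}$ directions. Theorem~\ref{thm:doubling} shows that along a stationary reversible chain, with $k$ a power of two, the expected number is at most of order $k\log^2 (2k)$. This is an inequality of Markov type, in the sense of Ball \cite{Ball}. Its proof adapts the doubling argument of Ohta \cite{Ohta} for nonnegatively curved spaces. The cone of positive definite matrices is curved the other way, and is not covered by the results for pinched negative curvature in \cite{NPSS}. We deal with this by treating large changes through their rank.

Several earlier approaches reduce the cost of a position-dependent metric. Low-rank approximations built from tangent and adjoint solves \cite{MWBG,BG} cost a number of solves proportional to the retained rank each time they are built. One can also evaluate the metric only occasionally, which changes the chain \cite{PLF}. Treating each iteration separately has a known limit: drawing one Gaussian vector from products with its precision matrix takes order $\min\{\sqrt\kappa,n\}$ products in the worst case, up to logarithms \cite{Chewi}.

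Two lines of work are closest to ours. Laddha, Lee and Vempala \cite{LLV}, building on \cite{LS}, implement the Dikin walk for the logarithmic barrier of a polytope in nearly quadratic time per step, plus the time to read the constraints. They use the explicit form $A^\top DA$ of that metric, with $A$ fixed and $D$ diagonal. For a matrix known only through products, Dunagan and Harvey \cite{DH} introduced rank-one preconditioner updates and the potential function that we use, and Vladu \cite{Vladu} extended them to slowly changing Hessians. His analysis charges order $\sqrt n$ updates for a relative change of unit Frobenius norm. By (iii) that order is unavoidable for general sequences, and by (i) it becomes polylogarithmic along reversible chains.

Section~\ref{sec:problem} defines the samplers and the cost model, and Section~\ref{sec:analytic} contains the doubling inequality. The algorithms are described in Sections~\ref{sec:repair}--\ref{sec:step}. Their cost is stated in Section~\ref{sec:cost}, with proofs in Section~\ref{sec:proofs}. Lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} discusses what remains open.

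\subsection{Motivation}

Suppose that components $x_i(t_l)$ of the solution of \eqref{eq:ode} are measured with independent Gaussian errors of standard deviations $\sigma_{il}$. Let $S(p)\in\R^{m\times n}$ have one row $\sigma_{il}^{-1}\,\partial x_i(t_l)/\partial p$ for each of the $m$ measurements. The Fisher information is $S^\top S$. In coordinates where the prior precision, or a regularising term, is the identity, the usual metric is
\begin{equation}\label{eq:fisher}
G(p)=I+S(p)^\top S(p).
\end{equation}
The vector $Sv$ comes from one \textit{tangent} solve, $\dot s=\nabla_xf\,s+\nabla_pf\,v$. The vector $S^\top w$ is the gradient of the scalar $\sum w_{il}x_i(t_l)/\sigma_{il}$ and comes from one adjoint solve. For a discretised model, algorithmic differentiation gives both exactly, at a constant multiple of the cost of evaluating the model \cite{GW}. The number of products $G(p)v$ is therefore a natural measure of cost.

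We will not need $G$ to be the exact Fisher metric, or to be continuous. The recursions of \cite{EKMN} are linear and act on each column separately, so they can be applied to a single vector and transposed. Our results thus also cover metrics built from those approximations.

\subsection{Notation}

Throughout, $n\ge2$, and $C,c$ denote positive absolute constants that may change between occurrences. The Euclidean and spectral norms are $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Standard facts about eigenvalues can be found in \cite{Bhatia}.

For positive definite $A,B$, let $\lambda_i=\lambda_i(A,B)$ be the eigenvalues of $A^{-1}B$. We write $A\approx_\varepsilon B$ if $e^{-\varepsilon}B\preceq A\preceq e^\varepsilon B$. For $0<\eta\le1$, put
\[
r_\eta(A,B)=\#\{i:|\log\lambda_i|>\eta\},\qquad
\rho_\eta(A,B)=\sum_i\min\{1,\eta^{-2}\log^2\lambda_i\}.
\]
We call $\rho=\rho_1$ the \textit{squared relative change}. We also use
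\[
\Psi(A,B)=\sum_i\log\cosh\bigl(\tfrac12\log\lambda_i\bigr)
=\log\det\frac{A+B}2-\frac12\log\det A-\frac12\log\det B,
\]
the logarithm of the potential in \cite{DH,Vladu}. These quantities are symmetric in $A,B$, and are unchanged by a common congruence or by inverting both matrices. They satisfy
\begin{equation}\label{eq:basic}
r_\eta\le\rho_\eta\le\min\{n,\eta^{-2}\rho\},\qquad
\tfrac19\rho\le\Psi\le\tfrac18\sum_i\log^2\lambda_i.
\end{equation}
For a Markov chain $(p_k)$ on a standard Borel space with invariant law $\pi$, we write $G_k=G(p_k)$ and $\cH_k=\KL(\mathrm{Law}(p_k)\,\|\,\pi)$. The chain is called \textit{reversible} if its kernel is $\pi$-reversible. It need not start from $\pi$.

\section{Problem Formulation}\label{sec:problem}

Let $\pi$ be a probability density, positive on a Borel set $\Theta\subset\R^n$ and zero elsewhere. Fix a step size $h>0$, a measurable symmetric matrix field $G$ and a measurable vector field $g$ on $\Theta$. Normally $g=\nabla\log\pi$.

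\begin{assumption}\label{as:G}
For a known $\kappa\ge2$, we have $I\preceq G(p)\preceq\kappa I$ for all $p$.
\end{assumption}
\begin{assumption}\label{as:g}
We have $\sqrt h\,\|g(p)\|\le\kappa$ for all $p$.
\end{assumption}

Both hold, for some $\kappa$, for a smooth model and a smooth positive prior on a compact parameter box. Only $\log\kappa$ enters our bounds.

From $p$, \textsc{smmala} proposes $p'\sim\mathcal N(p+\frac h2G^{-1}g,\,hG^{-1})$, where $G$ and $g$ are evaluated at $p$. Proposals outside $\Theta$ are rejected. With primes denoting values at $p'$, and $v=p'-p$, the logarithm of the Hastings ratio is $\ell=y+\frac12\log(\det G'/\det G)$, where
\begin{equation}\label{eq:y}
y=\log\frac{\pi(p')}{\pi(p)}-\frac{v^\top(G'-G)v}{2h}-\frac{v^\top(g+g')}2
-\frac h8\bigl(g'^\top G'^{-1}g'-g^\top G^{-1}g\bigr).
\end{equation}

\begin{definition}
Let $a(z)=1/(1+e^{-z})$. The kernel $K$ accepts the proposal with probability $a(\ell)$, which is Barker's rule \cite{Barker}. For $b\ge1$, the \textit{damped} kernel $K_b$ accepts it with probability $a(\ell)\,a(-\Psi(G,G')/b)$. The mean change of the metric in a proposal is
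\[
\Delta(p)=\E\bigl[\rho(G(p),G(p'))\,\mathbf 1_{\{p'\in\Theta\}}\bigr].
\]
\end{definition}

Both kernels are $\pi$-reversible, because $a(z)=e^za(-z)$ and $\Psi$ is symmetric. Since $a(\ell)\ge\frac12\min\{1,e^\ell\}$, the Dirichlet form of $K$ is at least half that of the Metropolis--Hastings version. The asymptotic variance of an ergodic average is at most twice the Metropolis--Hastings value plus the variance under $\pi$ \cite{LR}. By \eqref{eq:basic}, the damping factor is at least $1/4$ for every move with $\sum_i\log^2\lambda_i(G,G')\le8b$.

A \textit{product} is one evaluation of $G(p)v$, and this is our only access to $G$. We can also test membership in $\Theta$ and evaluate $g$ and an unnormalised $\pi$. Real arithmetic and elementary functions are exact and have unit cost, as do scalar Gaussian and uniform random variables.

\begin{remark}\label{rem:Delta}
The case $\Delta=\cO(1)$ includes the strongly self-concordant metrics of \cite{LLV} at step sizes of order $1/n$. Suppose that $\Theta$ is convex and $\|G^{-1/2}DG[v]G^{-1/2}\|_F\le2\|G^{1/2}v\|$ for all $p,v$. By \cite[Lemma~1.2]{LLV}, $\|G^{-1/2}(G'-G)G^{-1/2}\|_F\le C$, and hence $\rho(G,G')\le C$, whenever $\|G^{1/2}(p'-p)\|\le1/2$. If $h\le1/(100n)$ and $h\|G^{-1/2}g\|\le1/2$, a proposal violates this condition with probability at most $e^{-n}$. Thus $\Delta\le C$. None of the results below uses this hypothesis.
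\end{remark}

\section{Analytical Estimates for the Metric along a Reversible Chain}\label{sec:analytic}

We begin with two facts from linear algebra. The first bounds the effect of a low-rank change, whatever its size.

\begin{lemma}\label{lem:rank}
Let $\varphi:(0,\infty)\to[0,\tau]$ be nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$, with $\varphi(1)=0$. For positive definite $A,B,B'$,
\[
\Bigl|\sum_i\varphi(\lambda_i(A,B'))-\sum_i\varphi(\lambda_i(A,B))\Bigr|\le\tau\rank(B'-B).
\]
\end{lemma}
\begin{proof}
We may take $A=I$. Add the positive rank-one terms in the spectral decomposition of $B'-B$ first, and then the negative ones. All intermediate matrices are positive definite, so it suffices to treat $B'=B+ww^\top$. The eigenvalues then interlace: $\lambda_1\le\lambda_1'\le\lambda_2\le\dots\le\lambda_n'$. Write $\varphi=\varphi_++\varphi_-$, with $\varphi_+=\varphi\mathbf 1_{[1,\infty)}$ nondecreasing and $\varphi_-$ nonincreasing. By telescoping, the sum of the $\varphi_+(\lambda_i)$ changes by an amount in $[0,\tau]$, and the sum of the $\varphi_-(\lambda_i)$ by an amount in $[-\tau,0]$.
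\end{proof}

Given $A,B$ and $\eta$, write $A=T^\top T$ and $B=T^\top\mathrm{diag}(\lambda_i)T$. Let $\lambda_i^\circ=\lambda_i$ if $|\log\lambda_i|\le\eta$, and $\lambda_i^\circ=1$ otherwise. We call $B^\circ=T^\top\mathrm{diag}(\lambda_i^\circ)T$ the \textit{truncation} of $B$ relative to $A$. It satisfies $B^\circ\approx_\eta A$ and $\rank(B-B^\circ)=r_\eta(A,B)$.

\begin{lemma}\label{lem:transport}
If $H\approx_\alpha A$, there is an $H'\approx_{\alpha+\eta}B$ with $\rank(H'-H)\le2r_\eta(A,B)$.
\end{lemma}
\begin{proof}
The matrix $U=T^{-1}\mathrm{diag}(\lambda_i/\lambda_i^\circ)^{1/2}T$ satisfies $U^\top B^\circ U=B$ and $\rank(U-I)=r_\eta(A,B)$. Since $H\approx_{\alpha+\eta}B^\circ$, we can take $H'=U^\top HU$.
\end{proof}

The next inequality is the only place in the cost analysis where reversibility is used.

\begin{theorem}\label{thm:doubling}
Let $(p_k)$ be a reversible chain with $\cH_0<\infty$, and let $G$ be any measurable map into the positive definite $n\times n$ matrices. Then $\cH_k$ is nonincreasing and, for $0<\eta\le1$ and $1\le j\le k$,
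\[
\E\rho_\eta(G_{k-j},G_{k+j})\le e^{8\eta}\Bigl(\E\rho_\eta(G_{k-j},G_k)+\E\rho_\eta(G_k,G_{k+j})+n(\cH_{k-j}-\cH_k)\Bigr).
\]
\end{theorem}
\begin{proof}
For positive definite $Y$, let $Y^\circ$ be its truncation relative to $I$, and put $r(Y)=r_\eta(I,Y)$ and $F(Y)=(Y^\circ-I)/\eta$. Since $|\lambda-1|\le e^\eta|\log\lambda|$ when $|\log\lambda|\le\eta$,
\begin{equation}\label{eq:chart1}
r(Y)+e^{-2\eta}\|F(Y)\|_F^2\le\rho_\eta(I,Y)\le n.
\end{equation}
For two such matrices, the numbers $\nu_i=\lambda_i(Y^\circ,Z^\circ)$ are at least $e^{-2\eta}$, so $|\log\nu_i|\le e^{2\eta}|\nu_i-1|$. Moreover,
\[
\sum_i(\nu_i-1)^2=\|(Y^\circ)^{-1/2}(Z^\circ-Y^\circ)(Y^\circ)^{-1/2}\|_F^2\le e^{2\eta}\|Z^\circ-Y^\circ\|_F^2.
\]
Applying Lemma~\ref{lem:rank} to each argument of $\rho_\eta$, we obtain
\begin{equation}\label{eq:chart2}
\begin{split}
\rho_\eta(Y,Z)&\le r(Y)+r(Z)+\rho_\eta(Y^\circ,Z^\circ)\\
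&\le r(Y)+r(Z)+e^{6\eta}\|F(Y)-F(Z)\|_F^2.
\end{split}
\end{equation}

Now condition on $p_k$, and write $\E_k$ for the conditional expectation. The states $p_{k-j}$ and $p_{k+j}$ are conditionally independent; call their conditional laws $\beta_-$ and $\beta_+$. Take
\[
Y=G_k^{-1/2}G_{k-j}G_k^{-1/2},\qquad Z=G_k^{-1/2}G_{k+j}G_k^{-1/2},
\]
and let $m_-=\E_kF(Y)$ and $m_+=\E_kF(Z)$. By independence,
\[
\E_k\|F(Y)-F(Z)\|_F^2=\E_k\|F(Y)\|_F^2+\E_k\|F(Z)\|_F^2-2\langle m_-,m_+\rangle.
\]
The matrices $m_\pm$ are the integrals against $\beta_\pm$ of one and the same function, whose norm is at most $e^\eta\sqrt n$ by \eqref{eq:chart1}. Pinsker's inequality therefore gives
\[
-2\langle m_-,m_+\rangle\le\tfrac12\|m_--m_+\|_F^2\le e^{2\eta}n\KL(\beta_-\|\beta_+).
\]
Together with \eqref{eq:chart1} and \eqref{eq:chart2}, this shows that
\begin{equation}\label{eq:cond}
\E_k\rho_\eta(Y,Z)\le e^{8\eta}\bigl(\E_k\rho_\eta(I,Y)+\E_k\rho_\eta(I,Z)+n\KL(\beta_-\|\beta_+)\bigr).
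\end{equation}

Let $Q$ be the $j$-step kernel, so that $\beta_+=Q(p_k,\cdot)$. The law of $(p_{k-j},p_k)$ has relative entropy $\cH_{k-j}$ with respect to $\pi(dp)Q(p,dp')$. By reversibility, the latter measure equals $\pi(dp')Q(p',dp)$. The chain rule, conditioning on the second coordinate, yields
\[
\cH_{k-j}=\cH_k+\E\KL(\beta_-\|\beta_+).
\]
Taking expectations in \eqref{eq:cond} and using congruence invariance completes the proof.
\end{proof}

For a stationary chain, induction gives
\[
\E\rho_\eta(G_0,G_{2^j})\le e^{8\eta j}\,2^j\,\E\rho_\eta(G_0,G_1).
\]
With $\eta$ of order $1/j$, the factor $e^{8\eta j}$ is bounded. Neither $n$ nor $\kappa$ appears.

\section{Numerical Approximation of $G$ by Rank-One Updates}\label{sec:repair}

Fix a run length $N\ge1$, an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. Put
\[
\Lambda=\log\frac{n\kappa N}{\varepsilon\delta},\qquad\delta'=e^{-C_0\Lambda}.
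\]
The algorithms contain absolute constants $C_0,C_1,C_2$, chosen sufficiently large in this order.

We store an invertible matrix $R$, which represents the approximation $P=(RR^\top)^{-1}$ of $G$. The relation $P\approx_\varepsilon G$ says that $M=R^\top GR$ has its spectrum in $[e^{-\varepsilon},e^\varepsilon]$. We never form $M$. Applying it to a vector takes one product and $\cO(n^2)$ operations.

Let $\textsc{Power}(A)$ denote the power method with a random start. For positive semidefinite $A$ it uses $\cO(\varepsilon^{-1}\Lambda)$ multiplications by $A$ and returns a unit vector $w$ which, with probability at least $1-\delta'$, satisfies $w^\top Aw\ge(1-\varepsilon/100)\lambda_{\max}(A)$ \cite{KW}. In that case the call \textit{succeeds}. Algorithm~\ref{alg:repair} uses it to find directions in which $P$ is wrong. The corrections are a variant of those in \cite{DH,Vladu}.

\begin{algorithm}[ht]
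\caption{$\textsc{Repair}(R,G,\varepsilon)$, where $M$ always denotes the current $R^\top GR$}\label{alg:repair}
\begin{algorithmic}[1]
\Loop
\State $w\gets\textsc{Power}(M)$
\If{$w^\top Mw\ge e^{\varepsilon/2}$}
\State $u\gets Mw/\|Mw\|$, \quad $R\gets R+(e^{-\varepsilon/8}-1)(Ru)u^\top$
\Else
\State $u\gets\textsc{Power}(3I-M)$
\State \textbf{if} $u^\top Mu>e^{-\varepsilon/2}$ \textbf{then return} $R$
\State $R\gets R+(e^{\varepsilon/8}-1)(Ru)u^\top$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $J=\lceil\log_2n\rceil$ and $L=2^J$. At iteration $k=0,\dots,N$, the \textit{tracking algorithm} first resets $R$ to $I$ if $L$ divides $k$. It then sets $R\gets\textsc{Repair}(R,G_k,\varepsilon)$. The resulting approximation is denoted by $P_k$.

\section{Algorithms for One \textsc{smmala} Iteration}\label{sec:step}

The sampler runs the tracking algorithm with $\varepsilon=1/8$ along its own iterates. Let $p$ be the current state, with metric $G$, stored factor $R$ and $M=R^\top GR$. Let $q_{-1}$, $q_{-1/2}$ and $q_{\log}$ be Taylor polynomials at $\mu=2$ that approximate $\mu^{-1}$, $\mu^{-1/2}$ and $\log\mu$ to within $\delta'$ on $[e^{-1},e]$. Their degrees are $\cO(\Lambda)$.

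Polynomials in $M$ suffice for the proposal. For the acceptance step we do not compute the determinants accurately. We only generate a coin whose probability of heads is very close to $a(z)$, where
\begin{equation}\label{eq:z}
z=y+\sum_{j=1}^2c_j\log\frac{\det B_j}{\det G},\qquad y\in\R,\quad|c_j|\le1,\quad I\preceq B_j\preceq\kappa I.
\end{equation}
Algorithm~\ref{alg:coin} combines stochastic trace estimation \cite{Hutchinson,HMS} with the classical device of inserting independent estimates into a power series \cite{BK}, which is also used in \cite{LLV}. The ratios $\det R_j/\det R$ are known exactly, since each update in line~1 multiplies the determinant by $e^{\pm1/8}$. A \textit{probe} is a fresh vector $\xi\sim\mathcal N(0,I)$.

\begin{algorithm}[ht]
\caption{A coin for the probability $a(z)$, with $z$ as in \eqref{eq:z}}\label{alg:coin}
\begin{algorithmic}[1]
\State $R_j\gets\textsc{Repair}(R,B_j,1)$ on copies of $R$; write $M_j=R_j^\top B_jR_j$
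\State write $D=\sum_jc_j(q_{\log}(M_j)-q_{\log}(M))$ (only applied to vectors)
\State $y_0\gets y-2\sum_jc_j\log(\det R_j/\det R)$, \quad $\nu\gets\lceil C_1\Lambda\rceil$
\State $V\gets\min\{50n,\ \text{mean of }\|D\xi\|^2\text{ over }\nu\text{ probes}\}$
\For{$l=0,\dots,\nu$}
\State $Z_l\gets y_0+{}$mean of $\xi^\top D\xi$ over $\lceil\nu(1+V)\rceil$ probes
\EndFor
\State $\hat a\gets\sum_{i=0}^\nu\frac{a^{(i)}(Z_0)}{i!}\prod_{l=1}^i(Z_l-Z_0)$
\State \textbf{return} heads with probability $\min\{1,\max\{0,\hat a\}\}$
\end{algorithmic}
\end{algorithm}

An iteration for the kernel $K$ has three stages.
\begin{enumerate}
\item With $\tilde g=\frac12\sqrt h\,R^\top g$ and a probe $\xi$, propose
\[
p'=p+\sqrt h\,R\bigl(q_{-1}(M)\tilde g+q_{-1/2}(M)\xi\bigr).
\]
Reject if $p'\notin\Theta$.
\item Compute $R'=\textsc{Repair}(R,G',1)$ on a copy of $R$. Evaluate \eqref{eq:y} with $G^{-1}$ replaced by $Rq_{-1}(M)R^\top$, and $G'^{-1}$ by $R'q_{-1}(R'^\top G'R')R'^\top$.
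\item Run Algorithm~\ref{alg:coin} with this $y$, $B_1=B_2=G'$ and $(c_1,c_2)=(\frac12,0)$. Accept on heads.
\end{enumerate}
For $K_b$, acceptance also requires heads from a second, independent coin, with
\[
y=0,\qquad B_1=G',\qquad B_2=\tfrac12(G+G'),\qquad(c_1,c_2)=\bigl(\tfrac1{2b},-\tfrac1b\bigr),
\]
so that $z=-\Psi(G,G')/b$. For $K_b$ we also reject as soon as these stages have used more than $C_2\Lambda^5b$ products.

For both kernels, the whole run is stopped with arbitrary output if it exceeds $C_2\Lambda^3nN$ products. This safeguard only serves to bound the cost on an event of small probability.

\section{Cost Analysis}\label{sec:cost}

The first result concerns the tracking algorithm alone. It applies to any reversible sampler.

\begin{theorem}\label{thm:track}
Suppose that Assumption~\ref{as:G} holds, and let $(p_k)$ be a reversible chain with $\cH_0<\infty$. With probability at least $1-\delta$, the tracking algorithm gives $P_k\approx_\varepsilon G_k$ for all $k\le N$. The expected number of products is at most
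\[
C\varepsilon^{-5}\Lambda^5\Bigl(n(1+\cH_0)+N+\sum_{k<N}\E\rho(G_k,G_{k+1})\Bigr),
\]
with $\cO(n^2)$ arithmetic operations per product.
\end{theorem}

Applied to a larger matrix, the same algorithm recovers the sensitivities of all measurements with respect to all parameters.

\begin{corollary}\label{cor:S}
In Theorem~\ref{thm:track}, let $G$ have the form \eqref{eq:fisher} with $S$ measurable, and put $S_k=S(p_k)$. One can compute matrices $\hat S_k$ such that, with probability at least $1-\delta$,
\[
\|(\hat S_k-S_k)v\|^2\le\varepsilon^2\bigl(\|v\|^2+\|S_kv\|^2\bigr)\qquad\text{for all }v\in\R^n,\ k\le N.
\]
With $n+m$ in place of $n$ in $\Lambda$, the expected number of tangent and adjoint solves is at most
\[
C\varepsilon^{-5}\Lambda^5\Bigl((n+m)(1+\cH_0)+N+\sum_{k<N}\E\|(S_{k+1}-S_k)G_k^{-1/2}\|_F^2\Bigr).
\]
\end{corollary}

The main result covers the complete sampler.

\begin{theorem}\label{thm:main}
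Suppose that Assumptions~\ref{as:G}--\ref{as:g} hold, and let $(p_k)$ be the chain with kernel $K$ or $K_b$, with $\cH_0<\infty$. Started from $p_0$, the algorithm of Section~\ref{sec:step} returns a path whose law is within $\delta$, in total variation, of the law of $(p_0,\dots,p_N)$. The expected number of products is at most
\begin{align}
&C\Lambda^5\Bigl(n(1+\cH_0)+N+\sum_{k<N}\E\Delta(p_k)\Bigr)&&\text{for }K,\label{eq:costK}\\
&C\Lambda^5\bigl(n(1+\cH_0)+bN\bigr)&&\text{for }K_b.\label{eq:costKb}
\end{align}
In addition, the algorithm evaluates $\pi$ and $g$ at most $N+1$ times and uses $\cO(n^2)$ arithmetic operations per product.
\end{theorem}

Suppose that $N\ge n(1+\cH_0)$ and that either $\Delta$ or $b$ is bounded. An iteration then costs $\cO(\Lambda^5)$ solves and $\cO(\Lambda^5n^2)$ operations on average. Up to the logarithmic factor, this is the cost of MALA with a fixed dense preconditioner. Even when $G(p)$ is available as a dense matrix, the bound replaces a Cholesky factorisation by work that is nearly linear in the size of that matrix. For a cold start with $\cH_0$ of order $n$, the one-off term corresponds, up to logarithms, to $n$ iterations with the forward method.

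\section{Proof of the Cost Estimates}\label{sec:proofs}

We first count the updates made on an arbitrary sequence of matrices, then average that count using Theorem~\ref{thm:doubling}, and finally analyse one iteration of the sampler.

An error or a probability is called \textit{negligible} if it is at most $(n\kappa N/\varepsilon)^C\delta'$, with $C$ independent of $C_0$. We choose $C_0$ so that the negligible quantities below, summed over the run, are at most $\delta/(nN)$.

\begin{lemma}\label{lem:progress}
Let $I\preceq G\preceq\kappa I$. Every update $P\to P'$ made by $\textsc{Repair}(R,G,\varepsilon)$ satisfies
\begin{gather}
\Psi(P',H)\le\Psi(P,H)-\varepsilon^2/130\quad\text{for all }H\approx_{\varepsilon/4}G,\label{eq:drop}\\
P'\preceq P+\kappa I,\qquad P'^{-1}\preceq P^{-1}+I.\label{eq:range}
\end{gather}
If the last two calls to \textsc{Power} succeed, the returned matrix satisfies $P\approx_\varepsilon G$.
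\end{lemma}
\begin{proof}
Put $\gamma=e^{\varepsilon/4}$. Apply the congruence $X\mapsto R^\top XR$, with $R$ the factor before the update. It sends $P$ to $I$, $G$ to $M$ and $H$ to some $\tilde H$.

An update in line~4 replaces $I$ by $I+(\gamma-1)uu^\top$, where, by the Cauchy--Schwarz inequality,
\[
u^\top M^{-1}u=\frac{w^\top Mw}{w^\top M^2w}\le\frac1{w^\top Mw}\le\gamma^{-2}.
\]
Hence $u^\top\tilde H^{-1}u\le1/\gamma$. Jensen's inequality for the increasing concave function $t/(1+t)$, applied to the spectral measure of $\tilde H^{-1}$, gives $u^\top(I+\tilde H)^{-1}u\le1/(1+\gamma)$. By the determinant formula for rank-one updates, $\Psi$ changes by
\[
\log\bigl(1+(\gamma-1)u^\top(I+\tilde H)^{-1}u\bigr)-\tfrac12\log\gamma
\le\log\frac{2\sqrt\gamma}{1+\gamma}=-\log\cosh\frac\varepsilon8\le-\frac{\varepsilon^2}{130}.
\]
Also $uu^\top\preceq(u^\top M^{-1}u)M\preceq M$ and $\gamma-1\le1$, so $P\preceq P'\preceq P+G$.

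An update in line~8 replaces the inverse of the approximation by $I+(\gamma-1)uu^\top$, where $u^\top Mu\le\gamma^{-2}$. The same argument, with all matrices inverted, gives \eqref{eq:drop} and $P^{-1}\preceq P'^{-1}\preceq P^{-1}+G^{-1}$. This proves \eqref{eq:range}.

On return after two successful calls, $\lambda_{\max}(M)\le e^{\varepsilon/2}/(1-\varepsilon/100)\le e^\varepsilon<3$. Thus $3I-M$ is positive definite, and $\lambda_{\min}(M)\ge e^{-\varepsilon/2}-3\varepsilon/100\ge e^{-\varepsilon}$.
\end{proof}

Inequality \eqref{eq:drop} holds for \textit{every} $H$ near $G$. We may therefore measure progress against a sequence chosen with hindsight, as in the analysis of online learning with a shifting comparator \cite{HW}. We choose one that changes by matrices of low rank, in the spirit of the lazy updates of interior point methods \cite{CLS}.

From now on $\eta=\varepsilon/(8J)$ unless stated otherwise. If $L\nmid k$, let $k^-=k-2^j$, where $2^j$ is the largest power of two dividing $k$. Define
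\[
W=\sum_{k\le N,\ L\nmid k}r_\eta(G_{k^-},G_k).
\]

\begin{lemma}\label{lem:count}
For any sequence with $I\preceq G_k\preceq\kappa I$, and any outcome of the calls to \textsc{Power}, the tracking algorithm makes at most $C\varepsilon^{-2}\log(n\kappa/\varepsilon)\,(n+N+W)$ updates.
\end{lemma}
\begin{proof}
Consider one epoch, from a reset at $k_0$ up to the iteration before the next reset, or up to $N$. Let $W_0\le nL\le2n^2$ be its contribution to $W$. The edges $(k^-,k)$ form a tree on the epoch, with root $k_0$ and depth at most $J$. Put $H_{k_0}=G_{k_0}$ and apply Lemma~\ref{lem:transport} along the edges. Since $J\eta\le\varepsilon/4$, we obtain
\[
H_k\approx_{\varepsilon/4}G_k,\qquad\rank(H_k-H_{k^-})\le2r_\eta(G_{k^-},G_k).
\]
A vertex together with its descendants forms an interval of integers. Each edge therefore lies on at most two of the tree paths that join consecutive integers. By subadditivity of rank, $\sum_k\rank(H_{k+1}-H_k)\le4W_0$, where the sum is over the epoch.

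Consider the first $s$ updates of the epoch. By \eqref{eq:range}, all approximations up to that point satisfy $(s+1)^{-1}I\preceq P\preceq(s+1)\kappa I$. Hence
\[
|\log\lambda_i(P,H_k)|\le\tau:=\log(e\kappa(s+1)).
\]
We follow the nonnegative quantity $\Psi(P,H_k)$, with $k$ the current iteration. It starts at no more than $n\tau/2$. When $k$ advances, it increases by at most $\frac\tau2\rank(H_{k+1}-H_k)$, by Lemma~\ref{lem:rank} with $\varphi(\lambda)=\min\{\tau/2,\log\cosh(\frac12\log\lambda)\}$. Each update decreases it by at least $\varepsilon^2/130$. Therefore
\[
s\le130\,\varepsilon^{-2}(n/2+2W_0)\,\tau.
\]
Using $W_0\le2n^2$ and $\log t\le\sqrt t$, we first get $s\le Cn^4\varepsilon^{-4}\kappa$. Thus $\tau\le C\log(n\kappa/\varepsilon)$, which we insert into the same inequality. It remains to sum over the at most $1+N/n$ epochs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
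Since $W\le nN$, Lemma~\ref{lem:count} bounds the number of calls to \textsc{Power} by a fixed power of $n\kappa N/\varepsilon$. The probability that some call on a positive semidefinite matrix fails is therefore negligible. Correctness follows from Lemma~\ref{lem:progress}.

Let $\Sigma_j$ be the sum of $\E\rho_\eta(G_{i2^j},G_{(i+1)2^j})$ over all $i\ge0$ with $(i+1)2^j\le N$. Apply Theorem~\ref{thm:doubling} at the midpoint of each interval that contributes to $\Sigma_{j+1}$. The entropy decrements belong to disjoint intervals, so they sum to at most $\cH_0$. Hence
\[
\Sigma_{j+1}\le e^{8\eta}(\Sigma_j+n\cH_0).
\]
As $8\eta J\le1$, it follows that $\Sigma_j\le e(\Sigma_0+Jn\cH_0)$ for $j\le J$. The intervals $[k^-,k]$ are distinct dyadic intervals of length less than $2^J$. By \eqref{eq:basic},
\begin{equation}\label{eq:W}
\E W\le\sum_{j<J}\Sigma_j\le CJ^3\varepsilon^{-2}\sum_{k<N}\E\rho(G_k,G_{k+1})+CJ^2n\cH_0.
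\end{equation}
Each update, and each of the $N+1$ returns from \textsc{Repair}, takes $\cO(\varepsilon^{-1}\Lambda)$ products. Lemma~\ref{lem:count}, \eqref{eq:W} and $J\le C\Lambda$ give the stated bound. A reset, an update and a multiplication by $R$ or $R^\top$ each take $\cO(n^2)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:S}]
Define $T_k(v,w)=(v,\,S_kv,\,S_kv+w)$ on $\R^n\times\R^m$, and $\Gamma_k=T_k^\top T_k$. Then $I\preceq2\Gamma_k\preceq6\kappa I$, and applying $\Gamma_k$ takes one tangent and one adjoint solve. Track $2\Gamma_k$ with accuracy $\varepsilon/3$, halve the result to get $P\approx_{\varepsilon/3}\Gamma_k$, and set $\hat S_k=P_{22}^{-1}P_{21}$ in block notation.

For fixed $v$, the quadratic form $P$ is minimised at $w=-\hat S_kv$. In the variables $v'=G_k^{1/2}v$ and $w'=w+S_kv$, the form $\Gamma_k$ is the identity and $P$ becomes some $\tilde P\approx_{\varepsilon/3}I$. Writing the minimiser in these variables gives
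\[
(S_k-\hat S_k)v=-\tilde P_{22}^{-1}\tilde P_{21}v'.
\]
The norm of the right-hand side is at most $e^{\varepsilon/3}(e^{\varepsilon/3}-1)\|v'\|\le\varepsilon\|v'\|$, as required.

In the same variables, $T_k$ is an isometry and $T_{k+1}-T_k$ has squared Frobenius norm $2\|E\|_F^2$, where $E=(S_{k+1}-S_k)G_k^{-1/2}$. By Mirsky's inequality, the singular values of $T_{k+1}$ satisfy $\sum_i(\sigma_i-1)^2\le2\|E\|_F^2$. Since $\min\{1,\log^2(\sigma^2)\}\le16(\sigma-1)^2$, we get $\rho(\Gamma_k,\Gamma_{k+1})\le32\|E\|_F^2$. Theorem~\ref{thm:track} now gives the cost.
\end{proof}

We turn to the sampler. For symmetric $A\ne0$, the mean $X$ of $\xi^\top A\xi$ over $s$ probes has expectation $\tr A$ and variance $2\|A\|_F^2/s$. The Hanson--Wright inequality \cite{RV} gives
\begin{equation}\label{eq:HW}
\mathbb P(|X-\tr A|>t)\le2\exp\Bigl(-cs\min\Bigl\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_F}\Bigr\}\Bigr).
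\end{equation}

\begin{lemma}\label{lem:coin}
Suppose that $I\preceq G\preceq\kappa I$ and $P\approx_{1/8}G$, and put $\bar\rho=\rho(G,B_1)+\rho(G,B_2)$. The probability of heads in Algorithm~\ref{alg:coin} differs negligibly from $a(z)$. The algorithm uses at most $C\Lambda^3n$ multiplications by $G,B_1,B_2$ and, except with negligible probability, at most $C\Lambda^4(1+\bar\rho)$.
\end{lemma}
\begin{proof}
\textit{The updates in line 1.} Fix $j$ and let $r=r_{1/8}(G,B_j)\le\min\{n,64\bar\rho\}$. Lemma~\ref{lem:transport} provides $H\approx_{1/4}B_j$ with $\rank(H-P)\le2r$. At most $2r$ of the $\lambda_i(P,H)$ differ from $1$, and all lie in $[1/(e\kappa),e\kappa]$. Thus $\Psi(P,H)\le r\log(e\kappa)$. By \eqref{eq:drop}, the number $s$ of updates is at most $130\,r\log(e\kappa)$. Except with negligible probability, both $M_j$ have spectrum in $[e^{-1},e]$. We condition on such an outcome.

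\textit{The matrix $D$.} We have
\[
\log\frac{\det B_j}{\det G}=\tr(\log M_j-\log M)-2\log\frac{\det R_j}{\det R},
\]
so $\bar z=y_0+\tr D$ satisfies $|\bar z-z|\le4n\delta'$. Let $B_j^\circ$ be the truncation of $B_j$ relative to $G$ at level $1/8$. The matrix $M_j-R^\top B_j^\circ R$ has rank at most $2s+r$ and norm at most $e$. Moreover,
\[
\|R^\top B_j^\circ R-M\|_F^2\le\|M\|^2\sum_i\bigl(\lambda_i(G,B_j^\circ)-1\bigr)^2\le C\bar\rho.
\]
Hence $\|M_j-M\|_F^2\le C\Lambda\bar\rho$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Applying this to the logarithm on $[e^{-1},e]$, we find
\[
\|D\|_F^2\le C(1+\Lambda\bar\rho).
\]
Also $\|D\|\le5$, so $\|D\|_F^2\le25n$.

\textit{The cost.} Apply \eqref{eq:HW} to $A=D^2$, using $\|D^2\|_F\le\tr D^2$ (the case $D=0$ is trivial). Except with probability $\delta'$,
\[
\tfrac12\|D\|_F^2\le V\le2\|D\|_F^2.
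\]
Lines~4--7 use $\cO(\Lambda^3(1+V))$ multiplications, and $V\le50n$ always. Together with the bound on $s$, this proves both cost bounds. We now also condition on a value of $V$ in the displayed range.

\textit{The bias.} The $Z_l$ are independent with mean $\bar z$. For large $C_1$ their variances are at most $1/256$, and by \eqref{eq:HW} the probability that some $|Z_l-\bar z|$ exceeds $1/16$ is at most $\delta'^2$. Condition on $Z_0=t$ with $|t-\bar z|\le1/16$.

For complex $\zeta$ with $|\zeta-t|\le1$, the number $e^{-\zeta}$ has positive real part. Hence
\[
|1+e^{-\zeta}|\ge\max\{1,|e^{-\zeta}|\}\ge\frac{1+e^{-t}}{2e}.
\]
It follows that $|a(\zeta)|\le6a(t)$ and, since $1-a(\zeta)=a(-\zeta)$, that $|1-a(\zeta)|\le6(1-a(t))$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|a^{(i)}(t)|/i!\le6\min\{a(t),1-a(t)\}\le3,\qquad i\ge1.
\end{equation}
By independence, $\E\hat a$ is the Taylor polynomial of $a$ at $t$, evaluated at $\bar z$. Thus $|\E\hat a-a(\bar z)|\le3\sum_{i>\nu}16^{-i}\le\delta'$.

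If all $|Z_l-t|\le1/8$, then \eqref{eq:cauchy} gives $|\hat a-a(t)|\le\frac67\min\{a(t),1-a(t)\}$, so $\hat a\in[0,1]$. Since $\E(Z_l-t)^2\le1/64$, we also have $(\E\hat a^2)^{1/2}\le1+3\sum_{i\ge1}8^{-i}\le2$. By the Cauchy--Schwarz inequality, clipping $\hat a$ to $[0,1]$ changes its mean by at most $2\delta'$. Finally, $|a(\bar z)-a(z)|\le n\delta'$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that Assumptions~\ref{as:G}--\ref{as:g} hold and $P\approx_{1/8}G(p)$. The law of the next state is at negligible total variation distance from $K(p,\cdot)$, respectively $K_b(p,\cdot)$. Apart from tracking, the iteration uses at most $C\Lambda^3n$ products. The expected number is at most $C\Lambda^4(1+\Delta(p))$ for $K$, and at most $C\Lambda^5b$ for $K_b$.
\end{lemma}
\begin{proof}
We have $G^{-1}=RM^{-1}R^\top$, $\|R\|^2\le e$ and $\|\tilde g\|\le\kappa$. In the variable $R^{-1}(p'-p)/\sqrt h$, the exact and the simulated proposal have the laws
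\[
\mathcal N(M^{-1}\tilde g,\,M^{-1})\qquad\text{and}\qquad\mathcal N\bigl(q_{-1}(M)\tilde g,\,q_{-1/2}(M)^2\bigr).
\]
Their relative entropy is at most $C(n+\kappa^2)\delta'^2$, so their total variation distance is negligible.

The call to \textsc{Repair} in stage~2 is covered by the first paragraph of the proof of Lemma~\ref{lem:coin}. Except with negligible probability, the computed $y$ has error at most $C\kappa^2\delta'$. Lemma~\ref{lem:coin} now gives all the claims for $K$. The exceptional events do not affect the bound on the expected cost, because the cost is always at most $C\Lambda^3n$.

For $K_b$, note that $\rho(G,\frac12(G+G'))\le\rho(G,G')$, since $(1+\lambda)/2$ lies between $1$ and $\lambda$. Without the limit of $C_2\Lambda^5b$ products, the acceptance probability would be correct up to a negligible error. If $\rho(G,G')\le9b\log(1/\delta')$, Lemma~\ref{lem:coin} shows that the limit is reached with negligible probability, provided $C_2$ is large. Otherwise $a(-\Psi/b)\le e^{-\Psi/b}\le\delta'$ by \eqref{eq:basic}. In that case the acceptance probability is negligible with or without the limit.
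\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We couple the simulated chain $(\hat p_k)$ with an exact chain $(p_k)$, starting from $\hat p_0=p_0$. A \textit{failure} occurs when the tracking algorithm returns a matrix that violates $P_k\approx_{1/8}G(\hat p_k)$, or when the two chains separate. Before a failure, given the entire past, we couple the next states maximally. After a failure, $(p_k)$ continues with independent randomness. At every step the conditional law of $p_{k+1}$ is given by the exact kernel, so $(p_k)$ has the required law.

By Lemmas~\ref{lem:count} and \ref{lem:step}, the safeguard of $C_2\Lambda^3nN$ products is not reached before the first failure. Each call to \textsc{Power} uses fresh randomness, and the number of calls is bounded deterministically. Together with Lemma~\ref{lem:step}, this shows that the probability of any failure is at most $\delta/(nN)$. The total variation bound follows. It also follows that the expected cost after the first failure is at most $C\Lambda^3$.

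Until the first failure, the tracking algorithm sees an initial segment of $(G(p_k))$. Lemma~\ref{lem:count} holds for every outcome of the random choices. It therefore bounds the number of updates in terms of the quantity $W$ of the exact chain, and \eqref{eq:W} applies. For $K$ we have $\E\rho(G_k,G_{k+1})\le\E\Delta(p_k)$, since a rejection leaves the metric unchanged. For $K_b$, a proposal with squared relative change $\rho$ is accepted with probability at most $e^{-\rho/(9b)}$, so
\[
\E\rho(G_k,G_{k+1})\le\sup_{t\ge0}te^{-t/(9b)}\le4b.
\]
Adding the costs from Lemma~\ref{lem:step} gives \eqref{eq:costK} and \eqref{eq:costKb}.

The functions $\pi$ and $g$ are evaluated only at the initial state and at the proposals. Polynomials are applied by Horner's rule, at $\cO(n^2)$ operations per product. The Taylor coefficients of $a$ are obtained from $a'=a(1-a)$ in $\cO(\nu^2)$ operations, which is dominated by the number of products in the same call.
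\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section concerns the problem solved in Theorem~\ref{thm:track}. At iteration $k$, a method may choose products with $G_k$ adaptively, and must then output $P_k$. It may be randomised and may know the law of the sequence, but it observes only the products. We call it \textit{reliable} if, with probability at least $0.9$, it achieves $P_k\approx_1G_k$ for all $k\le N$.

\begin{proposition}\label{prop:lower}
There are absolute constants $c>0$ and $n_0$ such that the following chains exist, with $I\preceq G_k\preceq30I$, for all even $n\ge n_0$.
\begin{itemize}
\item[(i)] For each even $d\in[n_0,n]$, a stationary reversible chain with $\rho(G_k,G_{k+1})\le d$ on which every reliable method uses at least $cdN$ products in expectation.
\item[(ii)] A stationary Markov chain with $\rho(G_k,G_{k+1})\le1$ on which every reliable method uses at least $c\sqrt n\,N$ products in expectation, for $N\ge120\sqrt n$.
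\end{itemize}
\end{proposition}
\begin{proof}
Let $A=I+29\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $n/2$. Consider a method that makes at most $n/8$ products with $A$ and outputs $P$. Fix its internal randomness and any side information independent of $A$.

The span $\mathcal V$ of the queries and answers is invariant under $\Pi$. On $\mathcal V$, the range and the kernel of $\Pi$ both have dimension at most $n/8$. By rotation invariance and induction on the queries, the restriction of $\Pi$ to $\mathcal V^\perp$ is, given the answers, a uniformly random projection of known rank. Its range and kernel both have dimension at least $3n/8$.

Let $A'=I+29\Pi'$ be a conditionally independent copy, and choose a unit vector $u\in\mathcal V^\perp$ with $\Pi u=0$, independently of $\Pi'$. Then $\|\Pi'u\|^2$ has a beta distribution with mean at least $3/8$ and variance $\cO(1/n)$. With probability $1-\cO(1/n)$,
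\[
u^\top A'u\ge1+29/4>e^2=e^2\,u^\top Au.
\]
In that case $P\approx_1A$ and $P\approx_1A'$ cannot both hold. These two events are equally likely, so each has probability at most $0.6$ for $n\ge n_0$. By truncation, a method that succeeds with probability $0.9$ makes more than $n/8$ products with probability at least $0.3$.

For (i), take $G_k=A_k\oplus I$, with independent matrices $A_k$ of this type in dimension $d$. An independent, identically distributed sequence is a stationary reversible chain, and each iteration requires at least $0.3d/8$ products in expectation.

For (ii), take independent $A_i$ in dimension $n$ and put $s=\lceil29\sqrt n\rceil$. Let the metric pass through
\[
(1-j/s)A_i+(j/s)A_{i+1},\qquad j=1,\dots,s,\quad i=0,1,\dots,
\]
starting from a uniformly random $j$. The triple $(A_i,A_{i+1},j)$ is a stationary Markov chain. Consecutive metrics dominate $I$ and differ by at most $29/s$ in norm, so $\rho\le n(29/s)^2\le1$. Reveal the phase and all earlier matrices, up to $A_i$, at the start of a segment. A product within the segment is then equivalent to a product with $A_{i+1}$, and at its end the method must approximate $A_{i+1}$. Each complete segment thus requires at least $0.3n/8$ products in expectation. For $N\ge120\sqrt n\ge4s$ there are at least $N/(2s)$ complete segments.
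\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Computing one sensitivity matrix and computing sensitivities along a sampler are problems of different complexity. Under Assumptions~\ref{as:G}--\ref{as:g}, and after a one-off cost, the number of tangent and adjoint solves per \textsc{smmala} iteration is bounded, up to logarithms, by one plus the mean squared relative change of the metric. The dimension and the condition number otherwise enter only through logarithms. For the damped kernel $K_1$, the amortised number of solves is polylogarithmic for every metric and drift that satisfy these assumptions.

The results are asymptotic, and we have not tested the algorithms numerically. We did not optimise the constants or the factor $\Lambda^5$, and we do not claim a gain at the sizes $n=35$ and $n=59$ of the models in \cite{EKMN}. A practical implementation would also need an analysis of rounding errors.

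Three mathematical questions remain. First, the proof of Lemma~\ref{lem:coin} uses the analyticity of Barker's rule and does not cover $\min\{1,e^\ell\}$. Second, we have not shown that a good acceptance rate forces $\Delta$ to be small for Fisher metrics. If the useful moves change the metric greatly, our bound for $K$ is large and $K_b$ may mix slowly. Third, Proposition~\ref{prop:lower} concerns maintaining the metric. We do not know whether the dependence on $\Delta$ is also necessary for an algorithm that only has to reproduce the path of the sampler.

\end{document}
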